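# The Price of Changing the Cut: Tight Bounds for Isolation and Random Cut Forests on Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Isolation forests and robust random cut forests build their trees in the same way except for the choice of the dimension to cut. Only the latter are known to be efficiently maintainable on a dynamic stream. We determine what this choice costs. With every rule that cuts gridded data at rates depending on the coordinate ranges, we associate a number $\kappa\in[1,\infty]$, its skew. Under the Orthogonal Vectors conjecture, the optimal time per operation for maintaining anomaly scores over $n$ points has exponent exactly $1-1/\kappa$ in $n$. Hence the random cut rule is the only one with subpolynomial update time, and isolation forests on real-valued data admit no polynomial improvement over recomputation. The upper bound is unconditional and rests on a new data structure for partial match on worst-case data. We also prove unconditionally that every other rule needs nearly linear time if its trees are stored explicitly.

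## 1. Introduction

Random tree ensembles are among the most widely used anomaly detectors. They cut a sample until each point stands alone, and score a point by how it was separated. Guha et al. (2016) showed that when dimensions are chosen in proportion to their widths, a tree can be repaired after an insertion or deletion by changing a constant number of edges. The same repair fails for the isolation forest (Liu et al., 2012), whose uniform choice of dimension has the advantage of scale invariance. They left open how that forest could be extended to a stream.

The failure of one repair procedure says little about others, and an algorithm need not store trees at all. Two questions therefore remain. (1) Which cutting rules admit fast maintenance, by any algorithm? (2) For the other rules, how much of the cost of recomputation can be saved? We answer both for the following family. Fix an integer $\Delta\ge1$. The *thresholds* of an integer interval $I=[a,b]\subseteq[0,\Delta]$ are $a,\dots,b-1$, and $|I|=b-a$.

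**Definition 1.** *A **box rule** assigns a rational rate $r(I,k)\ge0$ to each interval $I$ with $|I|\ge 1$ and each threshold $k$ of $I$, with at least one positive rate per interval. Its tree on a multiset $S\subseteq\{0,\dots,\Delta\}^d$ is grown as follows.*

1. *If all points coincide, return a leaf. Otherwise let $I_1\times\dots\times I_d$ be the bounding box of $S$.*
2. *Pick a cut $(i,k)$ with probability proportional to $r(I_i,k)$.*
3. *Grow subtrees on $\{y:y_i\le k\}$ and $\{y:y_i>k\}$.*

**Definition 2.** *The **skew** of the rule is $\kappa=\max r(I,k)/r(I',k)$, over all $k$ and all intervals $I,I'$ having threshold $k$. It is $\infty$ if some rate is zero.*

Skew $1$ means that $r(I,k)$ depends on $k$ alone. This is the robust random cut forest (RRCF), on a grid whose spacings are the rates. The table lists some examples.

| Rule | $r(I,k)$ | Skew |
|---|---|---|
| RRCF | $1$ | $1$ |
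| Isolation forest | $1/\lvert I\rvert$ | $\Delta$ |
| Dimension chosen by $q$-th power of width | $\lvert I\rvert^{q-1}$ | $\Delta^{\lvert q-1\rvert}$ |
| Midpoint cuts, $\Delta\ge3$ | zero away from the middle | $\infty$ |

We study the two standard scores, expected depth and collusive displacement (CoDisp). A score is maintained *with exponent $\gamma$* if updates and queries on $n$ points take time $n^\gamma$, up to factors polynomial in $d$, $\log n$ and the inverse accuracy. Section 2 gives the precise definitions.

**Theorem 1 (Section 3).** *For every box rule of skew $\kappa$, both scores can be maintained with any exponent $\gamma>1-1/\kappa$.*

**Theorem 2 (Section 4).** *Assume the Orthogonal Vectors (OV) conjecture. For every box rule of skew $\kappa>1$, neither score can be maintained with an exponent $\gamma<1-1/\kappa$. For CoDisp this holds even for approximation within any constant factor. Approximating depth within a factor $\varphi$ requires exponent at least $1-\varphi/\kappa$.*

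So a single number determines the exponent of a rule, and the exponent is zero only for the RRCF. For the isolation forest it is $0$ on binary data, $1/2$ on ternary data, and tends to $1$ with $\Delta$. An algorithm for real-valued data must handle every $\Delta$, which gives the following.

**Corollary 1.** *Under the OV conjecture, neither score of the isolation forest on $\mathbb R^d$ can be maintained within any constant factor with any exponent below $1$.*

The algorithm of Theorem 1 does not store trees. This is necessary, and the proof uses no conjecture.

**Theorem 3 (Section 4).** *Let $\kappa>1$ and $\eta>0$. For infinitely many $n$ there are two samples of at most $n$ points, in dimension at most $n^\eta$, that differ in one point and whose trees differ in at least $n^{1-\eta}$ edges in expectation under every coupling.*

Without a tree, following the path of a point requires deciding whether high-dimensional boxes are empty. This is the partial match problem, for which the OV conjecture rules out truly sublinear time. Our boxes, however, are only partly adversarial. Label each position in $\{1,\dots,L\}$ independently as *forced* with probability $p$, *optional* with probability $(\kappa-1)p$, and *free* otherwise. A set $Q$ of positions is *admissible* if it contains every forced position and no free one. A query $(x,Q)$ asks whether some stored string in $\{0,1\}^L$ agrees with $x$ on $Q$.

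**Theorem 4 (Section 3).** *Fix $1<\kappa<\infty$ and $\eta>0$, and let $\kappa p\le1/4$ and $p^2L\le1$. There is a data structure that, given the labels, answers every admissible query correctly. On any update sequence that is independent of the labels and keeps at most $n$ strings:*

*(i) the expected amortized update time is $n^{1-1/\kappa}(L\log n)^{O(1)}$;*

*(ii) for any fixed moment, string $x$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$, every admissible query $(x,Q)$ takes time $n^{1-1/\kappa+\eta}(\delta^{-1}L\log n)^{O(1)}$.*

The data and $x$ are arbitrary, and $Q$ may be chosen after seeing the labels. The exponent is the one that Rivest (1976) found for *random* data when a fraction $1/\kappa$ of the bits is specified.

## 2. Defining the Maintenance Problem

For $x\in S$, let $S=S_0\supset S_1\supset\dots\supset S_h$ be the nodes on the path from the root to the leaf of $x$. Put

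$$\mathrm{Depth}(x,S)=\mathbb E[h],\qquad \mathrm{CoDisp}(x,S)=\mathbb E\Big[\max_{1\le j\le h}\frac{|S_{j-1}|-|S_j|}{|S_j|}\Big],$$

where an empty maximum is $0$. The second score is collusive displacement in the form used in practice, in which the colluders form a subtree. Every cut shortens a side of the bounding box, so $h\le d\Delta$.

**Definition 3.** *An algorithm **maintains a score with exponent $\gamma$** if the following holds for all $n,d,\varepsilon$. Take any sequence of insertions, deletions and queries $x\in S$ that is fixed in advance, starts from the empty sample and keeps $|S|\le n$. The expected amortized time per operation is $n^\gamma(\varepsilon^{-1}d\log n)^{O(1)}$. Each answer, with probability at least $2/3$, is within $\varepsilon$ of Depth, or within $\varepsilon|S|$ of CoDisp.*

For approximation *within a factor $\varphi$*, the answer must instead lie between the score and $\varphi$ times the score. Constants may depend on the rule and on $\gamma$. A held-out point is scored by inserting, querying and deleting it.

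We use the OV conjecture in the following form. For no $\epsilon>0$ can a randomized algorithm decide, in time $O(N^{2-\epsilon})$, whether two sets of $N$ Boolean vectors of dimension $\lceil\log^{3/2}N\rceil$ contain an orthogonal pair. This follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

## 3. Maintaining a Skewed Forest on a Stream

We first prove Theorem 4. Write $\rho=1-1/\kappa$, and let $F$ and $O$ be the sets of forced and optional positions. Given $F$, each other position is optional independently with probability

$$\pi=\frac{(\kappa-1)p}{1-p}=(\kappa-1)p+O(p^2),\qquad \pi\le 1/3 .$$

Since $p^2L\le1$, a factor $e^{O(p^2)}$ per position costs only a constant overall.

### 3.1. Centers and Traces

Start with a multiset $Y$ of $N$ strings that will undergo only deletions. We group the strings by their forced bits and describe each by its deviations from a center. Strings that have often deviated get more say in choosing the center.

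**Algorithm 1** Build.

1. Start with the single cell $Y$ and counters $m_y=0$.
2. For $s=1,\dots,L$ and each current cell:
   - Give each $y$ the weight $e^{pm_y}$. Let $c_s$ be the weighted majority of the bits $y_s$ in the cell, with ties going to $0$.
   - If $y_s\ne c_s$, say that $y$ *deviates* at $s$ and increment $m_y$.
   - If $s\in F$, split the cell by bit $s$.
3. Store each final cell, keyed by its forced bits, with the center $c=(c_1,\dots,c_L)$ computed along its ancestry.
4. Call $y$ *far* if $e^{pm_y}>N^{1/\kappa}$, and *near* otherwise. The *trace* $K_y$ of a near string is the set of optional positions where it deviates.
5. In each final cell keep the far strings. For each $B\subseteq O$, also keep $\mathrm{List}(B)$, the distinct inclusion-minimal sets among the traces that contain $B$. Only nonempty lists are stored.

Deletions leave cells, centers and traces unchanged, but the lists in Step 5 always refer to the strings still present. We treat the weights as exact. Computing them to relative precision $1/L$ would change only constants.

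**Algorithm 2** Match$(x,Q)$.

1. Find the final cell that agrees with $x$ on $F$. If there is none, answer no.
2. If one of its far strings agrees with $x$ on $Q$, answer yes.
3. Let $K_x=\{s\in O:x_s\ne c_s\}$ and $B=K_x\cap Q$. Answer yes exactly when some $K\in\mathrm{List}(B)$ has $K\cap Q=B$.

**Lemma 1.** *Match is correct for every admissible $Q$.*

*Proof.* Only strings in the cell of $x$ can match. A near string $y$ there matches if and only if $K_y\cap Q=B$. In that case $\mathrm{List}(B)$ contains a trace $K$ with $B\subseteq K\subseteq K_y$, and $K\cap Q=B$ as well. ∎

**Lemma 2.** *Building the structure and processing all deletions takes expected total time $N^{1+\rho}(L\log 2N)^{O(1)}$.*

*Proof.* The deviations are determined by $F$. For a near string,

$$\mathbb E\big[2^{|K_y|}\mid F\big]\le(1+\pi)^{m_y}=O\big(e^{(\kappa-1)pm_y}\big)=O(N^\rho).$$

Within a cell, for each initial trace $K$ and each $B\subseteq K$, let $\mathrm{blocked}(K,B)$ state that some present trace $K'$ satisfies $B\subseteq K'\subsetneq K$. This is false for $B=K$. Otherwise

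$$\mathrm{blocked}(K,B)=[B\text{ is a present trace}]\ \vee\bigvee_{s\in K\setminus B}\mathrm{blocked}(K,B\cup\{s\}).$$

These equations form a circuit of OR gates with $O(L\sum_y2^{|K_y|})$ wires. Its inputs change only from true to false. Keeping a count of true inputs at each gate therefore maintains it in total time linear in its size.

A trace $K\supseteq B$ is in $\mathrm{List}(B)$ exactly when it is present and $\mathrm{blocked}(K,B)$ is false. So it enters and leaves that list at most once. Tries provide all the required dictionaries. ∎

### 3.2. The Cost of a Query

Fix $x$. Let $G_s$ consist of the strings of $Y$, deleted or not, that agree with $x$ on the forced positions up to $s$. Let $c_s$ be the center bit of the cell $G_{s-1}$, or $x_s$ if that cell is empty. It depends only on which positions before $s$ are forced. Define the following counts:

- $g$ is the number of positions with $x_s\ne c_s$, and $J$ is the number of those that are forced;
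- $a_y$ is the number of positions with $y_s\neq c_s=x_s$;
- $b_y$ is the number of positions with $y_s=x_s\ne c_s$.

Thus $m_y=a_y+b_y$ for $y\in G_L$. Put

$$W=\sum_{y\in G_L}e^{p(a_y+b_y)},\qquad V=\sum_{y\in G_L}e^{pa_y}.$$

The quantity $W$ controls the number of far strings. The second bound below says that when $x$ deviates often, so that the adversary has many choices of $B$, the cell of $x$ is correspondingly small.

**Lemma 3.** *$\mathbb E[W]\le2N$ and $\mathbb E[2^JV]\le5N$.*

*Proof.* Introduce

$$W_1=2^J\sum_{y\in G_L}e^{p(a_y+b_y-g/2)},\qquad W_2=2^J\sum_{y\in G_L}e^{p(a_y-2b_y+g)}.$$

One of $b_y-g/2$ and $g-2b_y$ is nonnegative, so $2^JV\le W_1+W_2$. Regard $W,W_1,W_2$ as processes in $s$, summing over $G_s$ and counting positions up to $s$. Each starts at $N$. Condition on the labels before $s$.

Suppose $x_s=c_s$. A term with $y_s=x_s$ is unchanged. Any other term is multiplied by $e^p$, and survives only if $s\notin F$. Since $(1-p)e^p\le1$, no process increases in expectation.

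Suppose $x_s\ne c_s$. If $s$ is forced, then $2^J$ doubles and the strings with $y_s\neq x_s$ leave. The expected multiplier of a term is therefore as follows.

| | $y_s=x_s$ | $y_s\ne x_s$ |
|---|---|---|
| $W$ | $e^p$ | $1-p$ |
| $W_1$ | $(1+p)e^{p/2}$ | $(1-p)e^{-p/2}$ |
| $W_2$ | $(1+p)e^{-p}$ | $(1-p)e^{p}$ |

Both entries for $W_2$ are at most $1$. The terms of $W$ and $W_1$ are proportional to the weights used by Build, so the strings with $y_s=x_s$ carry at most half of each sum. They also have the larger multiplier. Hence $W$ grows in expectation by a factor at most $\cosh p\le e^{p^2/2}$, and $W_1$ by a factor at most $\cosh(3p/2)\le e^{9p^2/8}$.

As $p^2L\le1$, we get $\mathbb E[W]\le e^{1/2}N$ and $\mathbb E[W_1+W_2]\le(e^{9/8}+1)N$. ∎

The next lemma bounds all the lists that $x$ could consult at once. Its counting step adapts the argument for useful terms of Lovett et al. (2020).

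**Lemma 4.** *At any fixed moment, let $U=\max_{B\subseteq K_x}|\mathrm{List}(B)|$ in the cell of $x$. Then*

$$\mathbb E[U\mid F,K_x]=O\big(2^{|K_x|/\kappa}\,V^\rho\big).$$

*Proof.* Condition on $F$ and $K_x$. Consider the present near strings of $G_L$, in a fixed order. Let $A_y=\{s:y_s\ne c_s=x_s\}$ and $P_y=K_y\cap K_x$. Both are determined by the conditioning, and

$$K_y=P_y\cup(A_y\cap O).$$

No position of any $A_y$ is forced, and these positions are still optional independently with probability $\pi$.

Call $y$ *useful* if no earlier string $z$ has $P_z=P_y$ and $(A_z\setminus A_y)\cap O=\emptyset$. Let $B\subseteq K_x$ and $K\in\mathrm{List}(B)$. The first string $y$ with trace $K$ is useful. Indeed, an offending $z$ would satisfy $B\subseteq P_z\subseteq K_z\subseteq K$, so $K_z=K$ by minimality, contradicting the choice of $y$. Hence $U$ is at most the number of useful strings.

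Let $u_y$ be the probability that $y$ is useful. This event does not depend on $A_y\cap O$. Among strings with the same $P_y$, the events "$y$ is useful and $A_y\cap O=\emptyset$" are disjoint. There are at most $2^{|K_x|}$ values of $P_y$, so

$$\sum_yu_y(1-\pi)^{a_y}\le2^{|K_x|}.$$

By $u_y\le u_y^{1/\kappa}$ and Hölder's inequality,

$$\sum_yu_y\le\Big(\sum_yu_y(1-\pi)^{a_y}\Big)^{1/\kappa}\Big(\sum_y(1-\pi)^{-a_y/(\kappa-1)}\Big)^{\rho}.$$

Since $(1-\pi)^{-1/(\kappa-1)}=e^{p+O(p^2)}$, the last sum is $O(V)$. ∎

*Proof of Theorem 4.* Choose a constant $\theta>0$ such that

$$(\kappa-1)(e^\theta-1)+e^{-\theta(\kappa-1)(1+\eta)}-1\le0 .$$

This is possible because the left side vanishes at $0$ and has negative derivative there. Revealing the labels in order, $\exp\big(\theta(|K_x|-(\kappa-1)(1+\eta)J)\big)$ is then a supermartingale. So with probability at least $1-\delta$,

$$|K_x|\le(\kappa-1)(1+\eta)J+\theta^{-1}\ln(1/\delta).$$

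Either $V=0$ or $V\ge1$, so on this event

$$2^{|K_x|/\kappa}V^\rho\le\delta^{-1/\theta}\,(2^JV)^{(1+\eta)\rho}.$$

The cell of $x$ has at most $W/N^{1/\kappa}$ far strings. Apply Markov's inequality to the three expectations in Lemmas 3 and 4. With probability at least $1-4\delta$, both the number of far strings and $U$ are $O(N^{\rho+\eta}\delta^{-O(1)})$. This bounds the time of Match for all admissible $Q$ simultaneously.

Insertions are handled by the logarithmic method (Bentley & Saxe, 1980). Keep $O(\log n)$ deletion-only blocks that share the same labels. Merge them as in a binary counter, discarding deleted strings, and rebuild everything after every $n$ insertions. The contents of the blocks do not depend on the labels. Lemma 2 then gives (i). Querying every block, with $\delta$ rescaled, gives (ii). ∎

### 3.3. Following a Path

*Proof of Theorem 1.* If $\kappa=\infty$, sample paths from scratch. Otherwise let $\mu_k=\min_Ir(I,k)>0$ and $\mu=\sum_k\mu_k$. We use only the inequalities

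$$\mu_k\le r(I,k)\le\kappa\mu_k,$$

so if $\kappa=1$ we may increase it slightly. Choose $\eta>0$ with $\rho+\eta\le\gamma$. For a parameter $\delta$, set

$$T=\Big\lceil\frac{d\mu}{\min_k\mu_k}\ln\frac{d\Delta}{\delta}\Big\rceil,\qquad p=\frac1{\lceil4\kappa\rceil T},\qquad L=\frac Tp.$$

These values satisfy the hypotheses of Theorem 4.

Before the stream starts, draw independent *candidate cuts* $(i_s,k_s)$ for $s\le L$, each equal to $(i,k)$ with probability $\mu_k/(d\mu)$. Also draw independent uniform numbers $\omega_s\in[0,1]$. Position $s$ is forced if $\omega_s\le p$ and optional if $p<\omega_s\le\kappa p$. Encode a point $y$ by the string whose bit $s$ indicates $y_{i_s}>k_s$.

For each $s$ and each $v\in\{0,\dots,\Delta\}$, keep the structure of Theorem 4 on the first $s-1$ bits of the points with $y_{i_s}=v$. Write $S_Q$ for the points whose strings agree with that of $x$ on $Q$.

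**Algorithm 3** FollowPath$(x)$.

Start with $Q=\emptyset$. For $s=1,\dots,L$:

1. Using $\Delta+1$ queries, find the range $I$ of coordinate $i_s$ in $S_Q$.
2. If $k_s$ is a threshold of $I$ and $\omega_s\le p\,r(I,k_s)/\mu_{k_s}$, add $s$ to $Q$ and record the cut.
3. If $k_s$ is not a threshold of $I$ and $s$ is forced, add $s$ to $Q$. This does not change $S_Q$.

The set $Q$ is always admissible for the positions seen so far. Given the past, a step records the cut $(i,k)$ with probability $p\,r(I_i,k)/(d\mu)$, where $I_i$ is the current range of coordinate $i$. So the recorded cuts form an initial segment of a path with exactly the law of Definition 1. By the choice of $T$, with probability at least $1-\delta$ every cut $(i,k)$ occurs at some forced position. In that case the path is complete.

Now condition on the candidate cuts. All strings and update sequences are then independent of the labels. By Theorem 4 and a union bound, FollowPath takes time $n^{\rho+\eta}(\delta^{-1}d\log n)^{O(1)}$ except with probability $\delta$. We abort it and report $0$ if it runs longer. Its output can thus be coupled with a true path so that they differ with probability at most $2\delta$. Take $\delta=\varepsilon/(12d\Delta)$. Averaging $O((d\Delta/\varepsilon)^2)$ independent copies of the whole structure estimates Depth.

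For CoDisp we also need the node sizes, which we obtain from emptiness queries by subsampling (Aronov & Har-Peled, 2008). For each prefix length and each $1\le j\le\log_2(2n)$, keep the structure on $O(\varepsilon^{-2}\log(nL/\delta))$ independent subsamples of rate $2^{-j}$. These are independent of the path.

A node of size $m$ is missed by such a subsample with probability $(1-2^{-j})^m$. This lies in $[e^{-1},e^{-1/2}]$ when $m<2^j\le2m$. Except with probability $\delta$, some empirical miss rate therefore lies in $[1/4,3/4]$, and inverting it gives the node size within a factor $1\pm\varepsilon/12$. Each ratio $|S_{j-1}|/|S_j|$ is then known to within $\varepsilon|S|/4$. Averaging independent copies completes the proof. ∎

## 4. Lower Bounds for Isolation Forests and Other Skewed Rules

### 4.1. Guards

**Example 1 (One point slows a cut).** In an isolation forest, suppose that a coordinate takes only the values $0$ and $1$. The cut between them has rate $1$. Inserting one point with value $\Delta$ lowers this rate to $1/\Delta$, however many points the cut separates.

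Every rule with $\kappa>1$ has such a lever. Fix a threshold $k$ and intervals $I^{\rm fast},I^{\rm slow}$ whose rates at $k$ have ratio $\kappa$. If $\kappa=\infty$, take the slow rate to be zero and $I^{\rm fast}=[k,k+1]$. Let $\lambda=r([k,k+1],k)>0$ and $x=(k,\dots,k)$. For a set $X$ of coordinates, let $x^X$ be $x$ with those coordinates raised to $k+1$.

To *guard* coordinate $i$ by an interval $I$, insert three points: $x^{\{i\}}$, and the two points obtained from $x$ by moving coordinate $i$ to an endpoint of $I$. A coordinate is *slow* or *fast* according to the interval that guards it. Our samples consist of $x$, guards, and points of the form $x^X$.

We run the path of $x$ in continuous time, with each cut of the current node firing at its rate. The sequence of cuts has the law of Definition 1. A point is *alive* while it shares a node with $x$.

**Lemma 5.** *This process can be constructed with independent times $T_i$, one for each coordinate, such that $x^X$ is alive at time $t$ exactly when $T_i>t$ for all $i\in X$. Moreover:*

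*(i) If $i$ is guarded by $I$, the law of $T_i$ depends only on $I$, and $\Pr[T_i>t]=1-r(I,k)t+O(t^2)$.*

*(ii) If $i$ is unguarded, $T_i$ is exponential with rate $\lambda$. Coordinate $i$ is cut at time $T_i$ if some point raised in $i$ is alive just before then, and is otherwise never cut.*

*Proof.* Let $i$ be guarded. If a point $x^X$ with $i\in X$ is alive, then $(i,k)$ has not fired, so $x^{\{i\}}$ is alive too. Hence the range of coordinate $i$ is determined by $x$ and the live guards of $i$. Only cuts in coordinate $i$ can remove those guards. The guarded coordinates therefore evolve as independent finite Markov chains, and we let $T_i$ be the time at which $(i,k)$ fires.

An unguarded coordinate has range $[k,k+1]$ until its range becomes a single value. It can thus be driven by an independent clock of rate $\lambda$. ∎

### 4.2. Hardness of the Scores

We need a gap version of OV. The construction is that of Abboud et al. (2017), based on a protocol of Aaronson & Wigderson (2009). We include it for our parameters.

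**Lemma 6.** *Let $m=\lceil\log^{3/4}N\rceil$ and $\ell=\lceil\log^{4/5}N\rceil$. From an OV instance one can compute, in time $N^{1+o(1)}$, a universe $\mathcal U$ of size $N^{o(1)}$, a list of $N$ sets $B\subseteq\mathcal U$ of size $\ell$, and a list of $N^{1+o(1)}$ sets $A\subseteq\mathcal U$, with the following property. If there is an orthogonal pair, then $B\subseteq A$ for some $A,B$. Otherwise $|A\cap B|\le2m$ for all $A,B$.*

*Proof.* Take a prime $q\in(\ell,2\ell]$. Pad each vector $a$ with zeros to an $m\times m$ array. Let $a(z)$ be the vector of $m$ polynomials over $\mathbb F_q$, of degree below $m$, that equals row $z$ for $z=1,\dots,m$.

Put $\mathcal U=\{1,\dots,\ell\}\times\mathbb F_q^m$. Each vector $b$ of the second set gives $B=\{(z,b(z)):1\le z\le\ell\}$. Each vector $a$ of the first set, together with each polynomial $\Phi$ of degree below $2m$ that vanishes on $1,\dots,m$, gives

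$$A=\{(z,v):\langle a(z),v\rangle=\Phi(z)\}.$$

The size bounds follow from $q^{2m}=N^{o(1)}$.

If $a\perp b$, take $\Phi=\langle a(\cdot),b(\cdot)\rangle$. If not, some row has inner product between $1$ and $m<q$. Then $\langle a(\cdot),b(\cdot)\rangle-\Phi$ is nonzero for every allowed $\Phi$, and has fewer than $2m$ roots. ∎

*Proof of Theorem 2.* Take $\varphi=1$ for all claims except the last, and suppose $0\le\gamma<1-\varphi/\kappa$. Choose constants $\alpha>r(I^{\rm slow},k)$, $\beta<r(I^{\rm fast},k)$, $\psi>\varphi$ and $\zeta$ such that

$$\kappa':=\frac{\beta}{\alpha\psi}>1,\qquad \gamma<\zeta<1-1/\kappa' .$$

By Lemma 5 there is a constant $\tau>0$ such that, for all $t\le\tau$, slow coordinates have $\Pr[T_i>t]\ge e^{-\alpha t}$ and fast ones have $\Pr[T_i>t]\le e^{-\beta t}$. Since $\psi>\varphi$, we can decrease $\tau$ so that also

$$1-e^{-\lambda\tau}>\varphi\,(1-e^{-\lambda\tau/\psi}).\tag{1}$$

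**The sample.** Apply Lemma 6, and split the sets $B$ into $O(N^{1-\zeta})$ groups of at most $N^\zeta$ sets. Each group gets its own run of the maintenance algorithm. Put

$$w=\Big\lceil\frac{(1-\zeta)\ln N}{\alpha\tau\ell}\Big\rceil,\qquad \xi=e^{-\alpha\tau w},\qquad M=\Big\lceil\frac{2\ln N}{\xi}\Big\rceil.$$

Then $w$ and $M$ are $N^{o(1)}$, while $\xi^{-\ell}$ and $M^\ell$ are both $N^{1-\zeta+o(1)}$.

Give each $u\in\mathcal U$ its own $M$ disjoint *bundles* of $w$ coordinates. This uses $d_0=N^{o(1)}$ coordinates. For each $B$ in the group and each choice of one bundle for every $u\in B$, form the union $X$ of the chosen bundles. There are at most $N^{1+o(1)}$ such sets $X$.

To *load* a set $A$, make the coordinates of $u$ slow if $u\in A$ and fast otherwise. This takes $O(d_0)$ updates. Define the lifetime

$$\Lambda=\max_X\min_{i\in X}T_i.$$

Call a load *positive* if $A$ contains some $B$ of the group. A slow bundle survives to time $\tau$ with probability at least $\xi$. If every element of $B$ has a surviving bundle, then some $X$ survives. So for a positive load

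$$\Pr[\Lambda\le\tau]\le\ell(1-\xi)^M\le1/N.\tag{2}$$

Call a load *negative* if $|A\cap B|\le2m$ for every $B$. Each $B$ then has at least $\ell-2m=(1-o(1))\ell$ fast elements. A fast bundle survives to time $\tau/\psi$ with probability at most $\xi^{\kappa'}$. So for a negative load

$$\Pr[\Lambda>\tau/\psi]\le N^\zeta(M\xi^{\kappa'})^{\ell-2m}=N^{\zeta-(\kappa'-1)(1-\zeta)+o(1)}=o(1),\tag{3}$$

because $\zeta<1-1/\kappa'$. It remains to make each score reveal $\Lambda$.

**Depth.** Add $D=d_0\lceil\ln N\rceil$ unguarded coordinates. Store $x$, and store $x^{X\cup\{j\}}$ for every $X$ and every new coordinate $j$. The guarded coordinates contribute at most $\Delta d_0=o(D)$ cuts. Coordinate $j$ contributes a cut exactly when $T_j<\Lambda$. Therefore

$$\mathrm{Depth}(x,S)/D=\mathbb E[1-e^{-\lambda\Lambda}]+o(1).$$

By (1), (2) and (3), an approximation within factor $\varphi$, or within an additive constant, distinguishes positive from negative loads.

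**CoDisp.** Let $z=3d_0+1$ count $x$ and the guards. This time add $D$ unguarded coordinates, where $D$ is the least integer with

$$e^{\lambda D\tau(1-1/\psi)}\ge z\ln N.$$

Put $\sigma=e^{-\lambda D\tau}=N^{-o(1)}$ and $R=\lceil1/\sigma\rceil$. Store $x$ and $R$ copies of each $x^X$. Let $n'$ be the number of these points plus the number of guards. Finally, store $H=Rn'$ copies of the point raised in exactly the $D$ new coordinates.

One cut removes exactly these $H$ copies. Its time $E$ is exponential with rate $\lambda D$ and independent of $\Lambda$. Its ratio of removed to remaining points is at most $H/R$ if $E<\Lambda$, and lies in $[H/z,H]$ if $E>\Lambda$. Every other cut has ratio at most $n'=H/R$. For large $N$, (2) and (3) therefore give

$$\frac{\mathrm{CoDisp}(x,S)}H\le\frac1R+\sigma+\frac1N\le3\sigma\quad\text{for a positive load,}$$

$$\frac{\mathrm{CoDisp}(x,S)}H\ge\frac{e^{-\lambda D\tau/\psi}}{2z}\ge\frac{\sigma\ln N}2\quad\text{for a negative load.}$$

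Any constant-factor approximation distinguishes the two. Since $|S|\le2H$, so does additive accuracy $\varepsilon=\sigma$.

**Running time.** In each group, load every $A$ in turn and query $x$, taking the median of $O(\log N)$ independent runs. If an orthogonal pair exists, some load is positive. Otherwise all loads are negative. The sequence of operations does not depend on the answers.

We have $n\le N^{1+o(1)}$, and both $d$ and $1/\varepsilon$ are $N^{o(1)}$. Each group needs $N^{1+o(1)}$ operations. An algorithm with exponent $\gamma$ would thus solve OV in expected time $N^{2-\zeta+\gamma+o(1)}$. Since $\gamma<\zeta$, this contradicts the conjecture. ∎

### 4.3. Explicit Trees

We identify leaves by their locations. The distance between two trees is the number of edges present in only one of them, minimized over namings of the internal nodes.

*Proof of Theorem 3.* Fix an integer $\ell>\max(2,1/\eta)$ and a large constant $w$, and let $M\to\infty$. Take $\ell$ blocks, each consisting of $M$ bundles of $w$ coordinates, so that $d=\ell Mw$. The *data points* are the $M^\ell$ points $x^X$, where $X$ consists of one bundle from each block.

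The sample $S^1$ contains $x$, the data points, and guards that make block 2 slow and all other blocks fast. In $S^2$, block 1 is the slow one instead. The two samples are $O(d)$ updates apart.

Let $Z$ count the data points $y$ whose sibling has a leaf child that is a data point differing from $y$ in block 1 only. Each counted point is witnessed by a path of three edges. Thus the values of $Z$ on two trees differ by at most a constant times their distance.

Fix a data point $y$ and follow its path in continuous time. It stays with $x$ until threshold $k$ fires in one of its own bundles, say in block $j_1$. From then on, its node contains only data points and guards of the coordinate just cut. Every nonconstant coordinate in the other blocks therefore fires at rate $\lambda$. Drive these coordinates by independent clocks. For $j\ne j_1$, let $t_j$ be the first ring in the bundle of $y$ in block $j$. The block $j^*$ with the largest $t_j$ is uniform among the blocks other than $j_1$.

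The law of $t_{j^*}$ does not depend on $M$. So with probability $1-o(1)$, at least two other bundles of block $j^*$ have not fired by then. The remaining guards leave no later than the smallest $t_j$, which precedes $t_{j^*}$ because $\ell\ge3$. The cut at time $t_{j^*}$ then isolates $y$. Its sibling holds at least two points, all differing from $y$ only in block $j^*$, and any cut of that sibling splits off a single point. Hence

$$\mathbb E[Z]=M^\ell\Big(\frac{1-\Pr[j_1=1]}{\ell-1}+o(1)\Big).$$

The probability $\Pr[j_1=1]$ does not depend on $M$. By Lemma 5(i), as $w\to\infty$ it tends to $r_1/(r_1+\dots+r_\ell)$, where $r_j$ is the initial rate at threshold $k$ in block $j$. For large $w$ it therefore differs between $S^1$ and $S^2$.

So every coupling of the two trees has expected distance $\Omega(M^\ell)$. By the triangle inequality for optimal couplings, one of the $O(d)$ intermediate updates has expected distance $\Omega(M^{\ell-1})$ under every coupling. Since $n=\Theta(M^\ell)$, $d=O(M)$ and $\ell>1/\eta$, the theorem follows. ∎

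Inserting and deleting that point repeatedly shows that amortization does not help.

## 5. Related Work

### 5.1. Forests on Streams

The RRCF and its update procedures are due to Guha et al. (2016). The same consistency, and the view through exponential clocks, underlie Mondrian processes and forests (Roy & Teh, 2008; Lakshminarayanan et al., 2014).

The closest result to ours is Proposition 1 of Guha (2026). Among rules that choose a coordinate from the widths and cut uniformly, it shows that deleting a leaf and contracting its parent preserves the distribution only for weighted length-proportional choice. That result concerns one update procedure and gives no bound on running time. The same paper proposes estimating the scores of other rules from an RRCF by likelihood weighting. Under the OV conjecture, Theorem 2 shows that for our two scores no such estimator can be both accurate and subpolynomial in cost on all inputs.

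Streaming variants of the isolation forest, such as those of Tan et al. (2011) and Ma et al. (2020), use a different distribution over trees. Dynamic decision trees for supervised learning (Brophy & Lowd, 2021; Bressan et al., 2023) rely on rebuilding subtrees. We know of no earlier bound of either kind, sublinear or polynomial, on the worst-case cost of maintaining the scores of a skewed rule in high dimension.

### 5.2. Partial Match

For worst-case data, Andoni et al. (2025) obtain query time $n^{1-1/\Theta(c\log^2c)}$ with $c\log n$ wildcards, improving on Cole et al. (2004). Chan (2019) and Gajulapalli et al. (2026) obtain $n^{1-\Omega(1/(c\log c))}$ in dimension $c\log n$. These exponents tend to $1$ as $c$ grows. The exponent in Theorem 4 is independent of both the dimension and the number of wildcards, at the price of requiring admissible queries.

Lovett et al. (2020) showed that a fixed DNF of small width has few useful terms after a mild random restriction. In our setting the DNF depends on a query string that is unknown in advance. Lemma 3 is what allows one precomputed family of lists to serve every such string. The reweighting in Build is in the spirit of Welzl (1988), and recentering is a familiar device in data-dependent hashing (Andoni & Razenshteyn, 2015).

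## 6. Conclusions and Future Work

Under the OV conjecture, the cost of running a box rule on a dynamic stream has exponent exactly $1-1/\kappa$. Choosing dimensions in proportion to their widths is thus the only way, within this family and up to the spacing of the grid, to obtain subpolynomial update time.

The results are asymptotic, and concern fully grown trees on large samples in high dimension. The polynomial factors in Theorem 1 are large, and we make no claim about practical speed. The algorithm also uses about $n^{2-1/\kappa}$ space. It would be interesting to know whether near-linear space suffices, and what the right exponents are for insertion-only streams and for trees of limited height.
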